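\documentclass[12pt,titlepage]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{The}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Ex}[Def]{Example}
\newtheorem{Cex}[Def]{Counterexample}
\newcommand{\R}{\mathbb R}
\newcommand{\law}{\mathcal L}
\newcommand{\lst}{\le_{\textup{st}}}
\newcommand{\lwj}{\le_{\textup{st:wj}}}
\newcommand{\lcr}[1]{\le_{\textup{cr}(#1)}}
\newcommand{\lgl}[1]{\le_{\textup{gl}(#1)}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Transitive stochastic dominance criteria for dependent random variables with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint stochastic order and the weak joint stochastic dominance use the dependence between the variables under comparison, but they are not transitive. In this paper we study all reflexive and transitive criteria determined by the joint law. On a compact metric space, such a criterion is preserved under mixtures and limits in distribution if, and only if, it is given by inequalities $E[\min_{u\in U}\{u(Y)-u(X)\}]\ge0$, where each $U$ is a finite set of continuous functions. A representation of the same form holds on $\R^d$ for criteria that are also preserved under convolution. On the real line, the criteria preserved under limits, increasing transformations, and either mixtures or convolution form a single one-parameter family, up to reversal and three degenerate cases. This family joins the almost sure order to the usual stochastic order. For bounded variables, we prove that a criterion preserved under bounded limits, convolution and changes of scale must ignore the dependence as soon as it orders two different variables with the same mean. We give an application to the replacement of an asset in a portfolio.
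\end{abstract}

\section{Introduction}

Stochastic orders are the standard way to rank risks and returns when a comparison of means is too coarse (see M\"uller and Stoyan, 2002, Denuit et al., 2005, and Shaked and Shanthikumar, 2007). The basic one is the usual stochastic order, where $X\lst Y$ means that $P(X>t)\le P(Y>t)$ for all $t$. It is preserved under mixtures, convolutions, limits and increasing transformations. It is also transitive, so that a sequence of improvements is an improvement. However, it involves only the marginal distributions, whereas two asset returns, or two measurements on one patient, come with a joint distribution.

Shanthikumar and Yao (1991) introduced criteria based on the joint distribution, among them the joint stochastic order $\le_{\textup{st:j}}$. Related notions were studied by Cai and Wei (2014) and Belzunce et al. (2016). More recently, Montes et al. (2020) and Belzunce and Mart\'inez-Riquelme (2026) proposed the weak joint stochastic dominance, where $X\lwj Y$ means that $X-Y\lst Y-X$. The latter authors examine its preservation under convolutions, mixtures and limits, and use it to improve a portfolio by replacing one asset. They also point out two defects: it is not transitive, and it is not preserved under increasing transformations. They ask for conditions under which these properties can be recovered. The next example shows where the first difficulty comes from.

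\begin{Ex}\label{ex1}
Let $X$ and $Y$ be independent and uniform on $\{0,1,2\}$, and let $Z=X+1$ modulo 3. The pairs $(X,Y)$ and $(Y,Z)$ are exchangeable, so $X\lwj Y\lwj Z$. However, $P(X-Z>1)=1/3$ and $P(Z-X>1)=0$, so $X\lwj Z$ fails. Since $\le_{\textup{st:j}}$ holds for exchangeable pairs and implies $\lwj$, it is not transitive either.
\end{Ex}

The same insertion of an independent copy shows that a transitive criterion which orders all independent and identically distributed pairs depends only on the marginals. Hence no extension of a classical order from independent to dependent pairs can be transitive and also use the dependence. Some transitive criteria do use it, for instance $P(X\le Y)=1$. The aim of this paper is to find all of them, under the customary preservation properties. We call a reflexive and transitive criterion determined by the joint law a \emph{joint order}, and we prove four main results.

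First, a joint order on a compact metric space is preserved under mixtures and limits if, and only if, it is defined by
\begin{equation}\label{rep}
E\Big[\min_{u\in U}\{u(Y)-u(X)\}\Big]\ge0,\quad\text{for all }U\in\mathcal U,
\end{equation}
where $\mathcal U$ is a family of finite sets of continuous functions. There are versions for arbitrary random vectors, if the order is preserved under convolution, and for arbitrary random variables, if it is implied by the almost sure order (Theorem \ref{main}).

Second, the joint orders on $\R$ preserved under limits, increasing transformations, and either mixtures or convolution are, up to reversal and three degenerate cases, the orders
\begin{equation}\label{cr}
P(Y\le t<X)\le\gamma\,P(X\le t<Y),\quad\text{for all }t\in\R,
\end{equation}
where $\gamma\in[0,1]$ (Theorem \ref{class}). For $\gamma<1$ they use the dependence and have neither of the two defects. We have not found this family in the literature.

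Third, for bounded variables, every joint order preserved under mixtures, bounded limits and changes of location and scale lies between an order \eqref{cr} and the condition $E[(X-Y)^+]\le\gamma E[(Y-X)^+]$ with the same $\gamma$, again up to reversal and three degenerate cases (Theorem \ref{sand}).

Fourth, for bounded variables, a joint order preserved under bounded limits, convolution and changes of scale depends only on the marginals as soon as it orders two different variables with equal means (Theorem \ref{dich}). Within this class, no joint version of the convex order or of second order dominance can use the dependence. This result needs no assumption on mixtures.

Let us describe the closest earlier work. When every $U$ is a singleton, \eqref{rep} is an integral stochastic order in the sense of M\"uller (1997). For orders between marginal laws, the compact case of Theorem \ref{main} is the expected multi-utility theorem of Dubra et al. (2004), and we use their cone argument. The new step is to reduce a joint order to a comparison of outcomes carrying an arbitrarily dependent label. The functions so obtained are state-dependent utilities, as in Nau (2006). For \emph{complete} preferences, Bikhchandani and Segal (2011) and Lanzani (2022) showed that, under their respective axioms, transitivity reduces regret-based or correlation-sensitive choice to expected utility. Chang and Liu (2024) observed that completeness matters here, one of their examples being almost sure equality. Stochastic orders are typically incomplete, and our results describe what occurs in that case. Finally, M\"uller and Wiesel (2026) use costs with a triangle inequality to construct transitive orders between marginal laws (see Remark \ref{interp}).

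The paper is arranged as follows. Section 2 contains the representation theorem. In Section 3 we prove the three results for real random variables and draw the consequences for the weak joint stochastic dominance. Section 4 gives an application in finance, and Section 5 lists some open questions.

\section{Transitive dominance among two dependent random variables}

Throughout the paper, $S$ is a Polish space, $\law(\cdot)$ denotes the law of a random element, and ``increasing'' means non-decreasing.

\begin{Def}
A criterion $\preceq$ on $S$ is a set of Borel probability measures on $S\times S$. We write $X\preceq Y$ if $\law(X,Y)$ belongs to this set. The criterion is a joint order if $X\preceq X$ for every $X$ and, for every random triple $(X,Y,Z)$, the relations $X\preceq Y$ and $Y\preceq Z$ imply $X\preceq Z$. It is marginal if the validity of $X\preceq Y$ depends only on $\law(X)$ and $\law(Y)$.
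\end{Def}

We consider the following preservation properties, the last one for $S=\R^d$.
\begin{itemize}
\item[(M)] \emph{Mixtures}: the set of ordered laws is convex.
\item[(L)] \emph{Limits}: if $X_n\preceq Y_n$ and $(X_n,Y_n)$ converges in distribution to $(X,Y)$, then $X\preceq Y$.
\item[(C)] \emph{Convolution}: if $X\preceq Y$ and $Z$ is independent of $(X,Y)$, then $X+Z\preceq Y+Z$.
\end{itemize}
For a joint order, (C) is equivalent to preservation under sums of independent ordered pairs, as the chain $X_1+X_2\preceq Y_1+X_2\preceq Y_1+Y_2$ shows. A criterion on $\R$ is \emph{monotone} if $X\le Y$ a.s.\ implies $X\preceq Y$.

For a nonempty finite set $U$ of bounded Borel functions on $S$, let
\[
m_U(x,y)=\min_{u\in U}\{u(y)-u(x)\}.
\]
Then
\begin{equation}\label{tri}
m_U(x,x)=0\quad\text{and}\quad m_U(x,z)\ge m_U(x,y)+m_U(y,z).
\end{equation}

\begin{Def}
A family $\mathcal U$ of such sets is a generator of $\preceq$ if $X\preceq Y$ is equivalent to $E[m_U(X,Y)]\ge0$ for all $U\in\mathcal U$.
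\end{Def}

We can now state the representation theorem.

\begin{The}\label{main}
Let $\preceq$ be a criterion on $S$.
\begin{enumerate}
\item[(a)] Let $S$ be a compact metric space. Then $\preceq$ is a joint order satisfying (M) and (L) if, and only if, it has a generator made of continuous functions.
\item[(b)] Let $S=\R^d$. Then $\preceq$ is a joint order satisfying (M), (L) and (C) if, and only if, it has a generator made of bounded continuous functions which contains, with each $U$, all its translates $\{u(\cdot+z):u\in U\}$.
\item[(c)] Let $S=\R$ and assume (L). Then $\preceq$ is a monotone joint order satisfying (M) if, and only if, it has a generator made of bounded increasing functions.
\end{enumerate}
\end{The}

The proof rests on an auxiliary relation. Let $F$ be a finite set of labels. For finite positive measures $\lambda$ and $\lambda'$ on $S\times F$, we write $\lambda\sqsubseteq\lambda'$ if there are $r\ge0$ and a random triple $(X,Y,I)$ such that
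\[
X\preceq Y,\qquad\lambda=r\law(X,I),\qquad\lambda'=r\law(Y,I).
\]
The label $I$ is the same on both sides and may depend on $(X,Y)$ in any way. We put $K_F=\{\lambda'-\lambda:\lambda\sqsubseteq\lambda'\}$.

\begin{Lem}\label{label}
Let $\preceq$ be a joint order on $S$ satisfying (L).
\begin{enumerate}
\item[(i)] The relation $\sqsubseteq$ is reflexive, transitive and preserved under weak limits of sequences.
\item[(ii)] If $\law(X,I)\sqsubseteq\law(Y,I)$ for every $I$ that is a finitely valued Borel function of $X$, then $X\preceq Y$.
\item[(iii)] If (M) holds, then $K_F$ is a convex cone, closed in total variation, and $\lambda'-\lambda\in K_F$ implies $\lambda\sqsubseteq\lambda'$ for all finite positive measures $\lambda,\lambda'$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Reflexivity is clear. For the other claims the case of zero mass is trivial, so we normalize the measures. Let $(X,Y,I)$ realize $\lambda\sqsubseteq\lambda'$ and let $(Y',Z,I')$ realize $\lambda'\sqsubseteq\lambda''$. Since $(Y,I)$ and $(Y',I')$ have the same law, by the gluing lemma we may assume that they coincide. Then $X\preceq Z$, and hence $\lambda\sqsubseteq\lambda''$. If $(X_n,Y_n,I_n)$ realizes $\lambda_n\sqsubseteq\lambda_n'$ and both sequences of measures converge weakly, then the triples are tight. By (L), any subsequential limit realizes the relation between the limits.

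(ii) Choose Borel maps $f_n:S\to S$ with finite range such that $f_n(x)\to x$ for all $x$. By assumption, there are triples $(X_n,Y_n,I_n)$ with $X_n\preceq Y_n$,
\[
\law(X_n,I_n)=\law(X,f_n(X))\quad\text{and}\quad\law(Y_n,I_n)=\law(Y,f_n(X)).
\]
By the first equality, the distance between $X_n$ and $I_n$ tends to zero in probability. By the second one, $(I_n,Y_n)$ converges in distribution to $(X,Y)$. Therefore so does $(X_n,Y_n)$, and (L) applies.

(iii) By (M), two relations $\sqsubseteq$ can be added, so $K_F$ is a convex cone. Suppose that $\lambda'-\lambda=\nu'-\nu$ with $\nu\sqsubseteq\nu'$. Then $\lambda+\nu\sqsubseteq\lambda+\nu'=\lambda'+\nu$. Replacing one copy of $\lambda$ at a time, we get $n\lambda+\nu\sqsubseteq n\lambda'+\nu$ for every $n$. Dividing by $n$ and using (i), we obtain $\lambda\sqsubseteq\lambda'$. In particular, $\sigma\in K_F$ if, and only if, $\sigma^-\sqsubseteq\sigma^+$. The Jordan decomposition is continuous in total variation, so $K_F$ is closed by (i).
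\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A criterion with a generator satisfies (M), and it is a joint order by \eqref{tri}. It satisfies (L) if the functions are continuous, and it is monotone if they are increasing. If the generator is closed under translations, (C) follows by conditioning on $Z$.

For the converses, let $\mathcal U$ be the family of all finite sets $U$ of functions of the required type such that $E[m_U]\ge0$ for every ordered pair. In case (b), this family is closed under translations by (C). Fix a pair with $X\npreceq Y$. By Lemma \ref{label}, there is a label $I$, with values in a finite set $F$, such that
\[
\sigma_0=\law(Y,I)-\law(X,I)\notin K_F.
\]
It is enough to find a function $u$ on $S\times F$, with sections $u_i=u(\cdot,i)$ of the required type, such that
\begin{equation}\label{sep}
\int u\,d\sigma_0<0\le\int u\,d\sigma,\quad\text{for all }\sigma\in K_F.
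\end{equation}
Indeed, let $U=\{u_i:i\in F\}$. Given $X'\preceq Y'$, let $I'$ be the first index minimizing $u_i(Y')-u_i(X')$. Then $E[m_U(X',Y')]=E[u(Y',I')-u(X',I')]\ge0$, so $U\in\mathcal U$. On the other hand, $E[m_U(X,Y)]\le\int u\,d\sigma_0<0$.

(a) Let $\sigma_n\in K_F$ be a bounded sequence with weak$^*$ limit $\sigma$. Along a subsequence, $\sigma_n^-$ and $\sigma_n^+$ converge weakly, so $\sigma\in K_F$ by Lemma \ref{label}. Balls of $C(S\times F)^*$ are weak$^*$ metrizable, and hence the intersection of $K_F$ with every closed ball is weak$^*$ closed. By the Krein--\v Smulian theorem, the convex cone $K_F$ is weak$^*$ closed. The separation theorem gives a continuous $u$ satisfying \eqref{sep}.

(b) Let $\varphi_\varepsilon$ be the density of $\varepsilon$ times a standard normal vector, and let convolutions act on the coordinate in $\R^d$. By (C), $\sigma*\varphi_\varepsilon\in K_F$ for all $\sigma\in K_F$. There is an $\varepsilon>0$ with $\sigma_0*\varphi_\varepsilon\notin K_F$, since otherwise parts (iii) and (i) of Lemma \ref{label} would give $\sigma_0\in K_F$. The absolutely continuous members of $K_F$ form a closed convex cone in $L^1(\R^d\times F)$. Let $v\in L^\infty(\R^d\times F)$ have a nonnegative integral against this cone and a negative one against $\sigma_0*\varphi_\varepsilon$. Then $u=v*\varphi_\varepsilon$ is bounded and continuous, and it satisfies \eqref{sep}.

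(c) For a locally finite set $G\supseteq\mathbb Z$, let $\lfloor x\rfloor_G$ and $\lceil x\rceil_G$ denote the roundings of $x$ down and up to $G$. As in (b), for some $G=2^{-n}\mathbb Z$ we have
\[
\sigma_1=\law(\lceil Y\rceil_G,I)-\law(\lfloor X\rfloor_G,I)\notin K_F.
\]
The purely atomic members of $K_F$ form a closed convex cone in $\ell^1(\R\times F)$. Hence there is a bounded function $u$ with a nonnegative integral against this cone and $\int u\,d\sigma_1<0$. By monotonicity, the cone contains $\delta_{(y,i)}-\delta_{(x,i)}$ for $x\le y$. Thus each $u_i$ is increasing, and $\int u\,d\sigma_0\le\int u\,d\sigma_1<0$.

Enumerate the countably many discontinuity points of the functions $u_i$, and let $G_n$ consist of $2^{-n}\mathbb Z$ and the first $n$ of these points. If $X'\preceq Y'$, then $\lfloor X'\rfloor_{G_n}\preceq\lceil Y'\rceil_{G_n}$ by monotonicity and transitivity. Therefore, for any label $I'$,
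\[
E[u(\lfloor X'\rfloor_{G_n},I')]\le E[u(\lceil Y'\rceil_{G_n},I')].
\]
Bounded convergence gives $E[u(X',I')]\le E[u(Y',I')]$, which completes the proof of \eqref{sep}.
\end{proof}

\begin{Rem}\label{interp}
The inequality $E[m_U(X,Y)]\ge0$ says that $Y$ is preferred to $X$ by an agent whose utility is drawn at random from $U$, however the draw depends on the two risks. There is a second reading. For $v\in U$, the function $c(x,y)=v(y)-v(x)-m_U(x,y)$ is nonnegative, vanishes on the diagonal and satisfies the triangle inequality. The inequality becomes
\[
E[c(X,Y)]\le E[v(Y)]-E[v(X)],
\]
that is, the gain in expected utility covers a switching cost. M\"uller and Wiesel (2026) define marginal orders by inequalities of this form, with the left side minimized over couplings. Theorem \ref{main} shows that, in its three settings, such costs evaluated at the actual coupling are the only way in which dependence can enter a joint order.
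\end{Rem}

\begin{Rem}\label{marg}
We have $m_U(x,y)+m_U(y,x)\le0$, with equality for all $x,y$ if, and only if, the members of $U$ differ by constants. Hence, if a criterion with a generator orders all pairs with law $(\delta_{(x,y)}+\delta_{(y,x)})/2$, then each $U$ can be replaced by a singleton, and the criterion is marginal.
\end{Rem}

Some assumption beyond (M) and (L) is needed in part (b). Evren (2008) showed that on $\R$ a representation by bounded continuous functions may fail even for marginal orders.

\section{The crossing and gain-loss orders}

In this section the variables are real. Given $(X,Y)$, we write $D=Y-X$ and
\[
p(t)=P(X\le t<Y),\qquad q(t)=P(Y\le t<X).
\]
These are the probabilities that the change from $X$ to $Y$ crosses the level $t$ upwards and downwards. Notice that
\[
p(t)-q(t)=P(Y>t)-P(X>t),\qquad\int p(t)\,dt=E[D^+],\qquad\int q(t)\,dt=E[D^-].
\]
For $\gamma\in[0,1]$, consider the cones
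\[
B_\gamma=\{(p,q)\in\R_+^2:q\le\gamma p\}\quad\text{and}\quad B_\gamma^*=\{(p,q)\in\R_+^2:p\le\gamma q\}.
\]
Let $\mathcal B$ consist of these cones and three degenerate ones: the origin $B_0\cap B_0^*$, the diagonal $B_1\cap B_1^*$ and the quadrant $\R_+^2$.

\begin{Def}
Let $B\in\mathcal B$. We say that $X$ is smaller than $Y$ in the crossing order, denoted by $X\lcr BY$, if $(p(t),q(t))\in B$ for all $t\in\R$. For bounded variables, we say that $X$ is smaller than $Y$ in the gain-loss order, denoted by $X\lgl BY$, if $(E[D^+],E[D^-])\in B$. When $B=B_\gamma$, we write $\lcr\gamma$ and $\lgl\gamma$.
\end{Def}

The order $\lcr0$ is the almost sure order and $\lcr1$ is $\lst$. The cones $B_\gamma^*$ give the reversed orders. The three degenerate crossing orders are almost sure equality, equality in law and the relation that always holds. The order $\lgl\gamma$ bounds the gain-loss ratio of $Y-X$ in the sense of Bernardo and Ledoit (2000), and for comonotone pairs it is the almost stochastic dominance of Leshno and Levy (2002). For bounded variables we have the following implications.

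\begin{center}
\begin{tabular}{ccccc}
$X\le Y$ a.s. & $\Rightarrow$ & $X\lcr\gamma Y$ & $\Rightarrow$ & $X\lst Y$\\
 & & $\Downarrow$ & & $\Downarrow$\\
 & & $X\lgl\gamma Y$ & $\Rightarrow$ & $E[X]\le E[Y]$.
\end{tabular}
\end{center}

We need three more properties. Each of them is required to hold whenever $X\preceq Y$.
\begin{itemize}
\item[(A)] \emph{Location and scale}: $aX+b\preceq aY+b$ for all $a>0$ and $b\in\R$.
\item[(IT)] \emph{Increasing transformations}: $\phi(X)\preceq\phi(Y)$ for all increasing $\phi:\R\to\R$.
\item[(P)] \emph{Portfolio replacement}: $X+Z\preceq Y+Z$ for every $Z$, independent of $(X,Y)$ or not.
\end{itemize}
A \emph{joint order for bounded variables} is defined as before, with all variables bounded, including $Z$ in (C) and (P). For such orders we use the property (Lb), which is (L) restricted to uniformly bounded sequences. This setting includes the comparison of means and the convex order, which do not satisfy (L).

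\begin{Pro}\label{props}
For every $B\in\mathcal B$, the relation $\lcr B$ is a joint order on $\R$ satisfying (M), (L), (C) and (IT). The relation $\lgl B$ is a joint order for bounded variables satisfying (M), (Lb), (A) and (P).
\end{Pro}

\begin{proof}
If $\phi$ is increasing, the set $\{\phi>s\}$ is empty, or $\R$, or of the form $(t,\infty)$ or $[t,\infty)$. Thus the crossing probabilities $(p_\phi(s),q_\phi(s))$ of $(\phi(X),\phi(Y))$ equal $(0,0)$, $(p(t),q(t))$ or $(p(t-),q(t-))$. Since $B$ is closed, (IT) holds.

Each $B$ is cut out of the quadrant by at most two inequalities $ap-bq\ge0$, where $(a,b)$ has the form $(\gamma,1)$ or $(-1,-\gamma)$. In both cases $a\le b$. For a bounded continuous increasing $\phi$ and $U=\{a\phi,b\phi\}$, we therefore have
\[
E[m_U(X,Y)]=\int\big(a\,p_\phi(s)-b\,q_\phi(s)\big)\,ds.
\]
This is nonnegative if $X\lcr BY$, and it tends to $ap(t)-bq(t)$ as $\phi$ tends boundedly and pointwise to $\mathbf 1_{(t,\infty)}$. Hence these sets $U$ generate $\lcr B$, and Theorem \ref{main}(b) applies. In the same way, $\lgl B$ is generated on each compact interval by taking $\phi(x)=x$. Properties (A) and (P) are clear.
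\end{proof}

Next we show that these two orders are the extreme cases among the joint orders satisfying (M), (Lb) and (A).

\begin{The}\label{sand}
Let $\preceq$ be a joint order for bounded variables satisfying (M), (Lb) and (A). There is a unique $B\in\mathcal B$ such that, for all bounded $(X,Y)$,
\[
X\lcr BY\ \Rightarrow\ X\preceq Y\ \Rightarrow\ X\lgl BY.
\]
Moreover,
\begin{enumerate}
\item[(i)] $\preceq$ coincides with $\lcr B$ if, and only if, it satisfies (IT);
\item[(ii)] $\preceq$ coincides with $\lgl B$ if, and only if, it satisfies (P);
\item[(iii)] $\preceq$ is marginal if, and only if, $(1,1)\in B$.
\end{enumerate}
\end{The}

\begin{proof}
By Theorem \ref{main}(a), the restriction of $\preceq$ to a compact interval $J$ has a generator $\mathcal U_J$ made of continuous functions.

\emph{Step 1: the cone.} Let $s<t$ belong to $J$. A pair with values in $\{s,t\}$, and with $p=P(X<Y)$ and $q=P(X>Y)$, is ordered if, and only if,
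\begin{equation}\label{two}
p\,m_U(s,t)+q\,m_U(t,s)\ge0,\quad\text{for all }U\in\mathcal U_J.
\end{equation}
These inequalities define a closed convex cone $B\subseteq\R_+^2$. The cone is determined by the ordered pairs with values in $\{s,t\}$, so it does not depend on $J$ and, by (A), it does not depend on $s$ and $t$.

Since $m_U(s,t)+m_U(t,s)\le0$, subtracting $\min\{p,q\}$ from both coordinates of a point of $B$ gives a point of $B$. Thus $(1,0)\in B$ if $B$ has a point with $p>q$, and $(0,1)\in B$ if it has a point with $q>p$. If both kinds of points occur, then $B=\R_+^2$. If only one kind occurs, then $B$ is some $B_\gamma$ or $B_\gamma^*$. Otherwise $B$ is the origin or the diagonal. Hence $B\in\mathcal B$. Uniqueness holds because $\lcr B$ and $\lgl B$ agree on pairs with values in $\{0,1\}$, and these pairs determine $B$.

\emph{Step 2: the first implication.} Let $X\lcr BY$ take values in $J$, and let $t_0<\dots<t_n$ be a partition of $J$. Let $\phi(x)$ be the smallest $t_k\ge x$. By \eqref{tri},
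\begin{equation}\label{grid}
m_U(\phi(X),\phi(Y))\ge\sum_{k=0}^{n-1}\Big(\mathbf 1_{\{X\le t_k<Y\}}m_U(t_k,t_{k+1})+\mathbf 1_{\{Y\le t_k<X\}}m_U(t_{k+1},t_k)\Big).
\end{equation}
Each summand has a nonnegative expectation by \eqref{two}. Hence $\phi(X)\preceq\phi(Y)$, and $X\preceq Y$ follows as the mesh tends to zero.

\emph{Step 3: the second implication.} Let $X\preceq Y$, $J=[-1,2]$ and $U\in\mathcal U_J$. Choose $v,w\in U$ with $m_U(0,1)=v(1)-v(0)$ and $m_U(1,0)=w(0)-w(1)$. For small $\varepsilon>0$ and all $s\in[0,1]$, the pair $(s+\varepsilon X,s+\varepsilon Y)$ is ordered and takes values in $J$. Therefore
\[
0\le E\big[\mathbf 1_{\{X<Y\}}(v(s+\varepsilon Y)-v(s+\varepsilon X))+\mathbf 1_{\{X>Y\}}(w(s+\varepsilon Y)-w(s+\varepsilon X))\big].
\]
For a continuous $f$, we have
\[
\frac1\varepsilon\int_0^1\big(f(s+\varepsilon y)-f(s+\varepsilon x)\big)\,ds=\int_x^y\big(f(1+\varepsilon r)-f(\varepsilon r)\big)\,dr,
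\]
which tends to $(y-x)(f(1)-f(0))$ as $\varepsilon\to0$, uniformly for bounded $x$ and $y$. Integrating the previous inequality in $s$ and passing to the limit, we get
\[
E[D^+]\,m_U(0,1)+E[D^-]\,m_U(1,0)\ge0.
\]
By \eqref{two}, this means that $X\lgl BY$.

\emph{Step 4: the equivalences.} The ``only if'' parts of (i) and (ii) follow from Proposition \ref{props}. Under (IT), applying $\mathbf 1_{(t,\infty)}$ to $X\preceq Y$ gives $(p(t),q(t))\in B$, which proves (i). Part (iii) follows from reflexivity, \eqref{two} and Remark \ref{marg}.

Finally, assume (P). Then $X\preceq Y$ is equivalent to $0\preceq D$, so the order depends only on the law of the difference. Let $X\lgl BY$ and $|D|\le a$, with $a>0$. Put $\varepsilon=a/n$ and $D_n=\varepsilon\lfloor D/\varepsilon+V\rfloor$, where $V$ is uniform on $[0,1)$ and independent of $D$. Then $|D_n|\le a$ and $E[D_n^\pm]=E[D^\pm]$. Let $Z_k$ be the truncation of $D_n$ to $[-k\varepsilon,k\varepsilon]$, and let $N$ be uniform on $\{1,\dots,n\}$ and independent of $D_n$. The difference $Z_N-Z_{N-1}$ equals $\pm\varepsilon$ with probability $E[D^\pm]/a$ and is zero otherwise. By Step 1, this is the law of the difference of an ordered pair with values in $\{0,\varepsilon\}$. Hence $Z_{N-1}\preceq Z_N$. For $U\in\mathcal U_{[-a,a]}$, inequality \eqref{tri} now gives
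\[
E[m_U(0,D_n)]\ge\sum_{k=1}^nE[m_U(Z_{k-1},Z_k)]=n\,E[m_U(Z_{N-1},Z_N)]\ge0.
\]
Thus $0\preceq D_n$, and $0\preceq D$ by (Lb).
\end{proof}

We can now determine the criteria that are free of both defects of $\lwj$. The variables need not be bounded.

\begin{The}\label{class}
For a criterion $\preceq$ on $\R$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] It is a joint order satisfying (L), (IT) and (M).
\item[(b)] It is a joint order satisfying (L), (IT) and (C).
\item[(c)] It coincides with $\lcr B$ for some $B\in\mathcal B$.
\end{enumerate}
In particular, the monotone criteria of this kind that are not marginal are exactly the orders $\lcr\gamma$ with $0\le\gamma<1$.
\end{The}

\begin{proof}
By Proposition \ref{props}, (c) implies (a) and (b). Under (L) and (IT), a pair is ordered if, and only if, all its truncations to $[-n,n]$ are ordered. It is therefore enough to prove (c) for bounded pairs. Under (a), this is Theorem \ref{sand}(i), because (IT) implies (A).

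Assume (b). Let $X\preceq Y$ take values in $\{s,t\}$, and let $W$ take finitely many values, none of them in $(s,t)$. We claim that
\begin{equation}\label{ties}
\theta\law(X,Y)+(1-\theta)\law(W,W)\quad\text{is ordered, for all }\theta\in[0,1].
\end{equation}
By (A) we may assume that $s=0$ and $t=1$. Assign to the values $w$ of $W$ distinct even integers $z_w$, increasing in $w$, negative for $w\le0$ and positive for $w\ge1$. There is an increasing $\phi$ that fixes $0$ and $1$ and satisfies $\phi(z_w)=\phi(z_w+1)=w$. Let $Z$ be independent of $(X,Y)$, with $P(Z=0)=\theta$ and $P(Z=z_w)=(1-\theta)P(W=w)$. Then $\phi(X+Z)\preceq\phi(Y+Z)$, and this pair has the law in \eqref{ties}.

For a finite set $G\subset\R$ and a pair with values in $G$, write $X\preceq_GY$ if \eqref{ties} holds for every $W$ with values in $G$. This criterion implies $\preceq$, is reflexive and satisfies (L). It is transitive, as we see by mixing $(X,Y,Z)$ with $(W,W,W)$. It also satisfies (M). Indeed, let $X_j\preceq_GY_j$ for $j=1,2$, fix an event independent of these pairs, and let $[V_1,V_2]$ equal $V_1$ on that event and $V_2$ outside it. Since $\preceq_G$ is preserved under mixing with any $(W,W)$, we have $[X_1,X_2]\preceq_G[Y_1,X_2]\preceq_G[Y_1,Y_2]$. Hence $\preceq_G$ has a generator, by Theorem \ref{main}(a).

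For $G=\{0,1\}$, the claim shows that $\preceq_G$ is the restriction of $\preceq$. Step 1 of the previous proof then gives a cone $B\in\mathcal B$ which describes the ordered pairs on every two-point set. By (IT), $X\preceq Y$ implies $X\lcr BY$. For a general $G=\{t_0<\dots<t_n\}$, the claim shows that the generator of $\preceq_G$ satisfies the inequalities in \eqref{two} for consecutive points of $G$ and all $(p,q)\in B$. If $X\lcr BY$ take values in $[t_0,t_n]$, then \eqref{grid} gives $\phi(X)\preceq_G\phi(Y)$. Letting the mesh tend to zero, we get $X\preceq Y$.

The last assertion follows from Theorem \ref{sand}(iii), since $\lcr B$ is monotone exactly when $(1,0)\in B$.
\end{proof}

One motivation for $\lwj$ is to compare pairs that are not ordered by $\lst$. The next result shows that a nontrivial joint order with the same preservation properties cannot do so. It also shows what happens if we try to make $\lwj$ transitive by adding or removing ordered pairs.

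\begin{Cor}\label{wj}
\begin{enumerate}
\item[(a)] A monotone joint order on $\R$ satisfying (M), (L) and (A) either holds for all pairs or implies $\lst$.
\item[(b)] If a joint order for bounded variables satisfies (M) and (Lb) and is implied by $\lwj$, then it holds whenever $E[X]\le E[Y]$.
\item[(c)] If a joint order for bounded variables satisfies (M), (Lb) and (A) and implies $\lwj$, then it implies $X\le Y$ a.s.
\end{enumerate}
\end{Cor}

\begin{proof}
(a) If some pair is not ordered, Theorem \ref{main}(c) gives a nonconstant bounded increasing $u$ such that $E[u(X)]\le E[u(Y)]$ whenever $X\preceq Y$. By (A), the same is true for the functions $x\mapsto u(n^2(x-t)-n)$. Letting $n\to\infty$, we get $P(X>t)\le P(Y>t)$.

(b) Exchangeable pairs are ordered, so by Remark \ref{marg} the generator on a compact interval may be taken to consist of singletons $\{u\}$. A constant $x$ and a variable uniform on $\{x-h,x+h\}$ are ordered by $\lwj$ in both directions. Hence $2u(x)=u(x-h)+u(x+h)$, and the continuous function $u$ is affine. It is increasing because $\lwj$ is monotone.

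(c) Suppose that an ordered pair has $P(X>Y)>0$. Then the cone of Theorem \ref{sand} has a point $(p,q)$ with $q>0$. Choose $n$ with $nq>p$. Give weight $p$ to $(0,n)$ and weight $q$ to each of the points $(k,k-1)$, $k=1,\dots,n$, and normalize. The resulting pair satisfies $\lcr B$, so it is ordered. However, $P(X>Y)>P(Y>X)$, which contradicts $X\lwj Y$.
\end{proof}

Part (b) is related to the theorem of Rubin and Sellke (1986) that every law with mean zero is the law of a sum of two symmetric variables.

\subsection{Dependence and variability}

The convex, increasing convex and increasing concave orders compare a constant with a fair bet around it. We now show that, under (Lb), (A) and (C), a joint order that makes even one such comparison is marginal. Since (M) is not assumed, Theorem \ref{main} is not available. Instead, we build a long chain of small ordered changes which nearly preserves the law of the variable while it rearranges the labels.

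\begin{The}\label{dich}
Let $\preceq$ be a joint order for bounded variables satisfying (Lb), (A) and (C). If it is not marginal, then there is a constant $\kappa>0$ such that
\[
\kappa\,E|Y-X|\le|E[Y]-E[X]|,\quad\text{whenever }X\preceq Y.
\]
In particular, if $X\preceq Y$ for one pair with $E[X]=E[Y]$ and $P(X\ne Y)>0$, then $\preceq$ is marginal.
\end{The}

\begin{proof}
Suppose that there is no such constant. We prove that $V\preceq V'$ for every bounded pair with $\law(V)=\law(V')$. This makes the order marginal: if $X\preceq Y$ and $(X',Y')$ has the same marginals as $(X,Y)$, then on a common space $X'\preceq X\preceq Y\preceq Y'$.

We use Lemma \ref{label}(i) and (ii) on compact intervals. By (ii), it is enough to prove that $\alpha\sqsubseteq\beta$ for compactly supported probability measures $\alpha,\beta$ on $\R\times F$ which have the same marginal on $\R$ and the same marginal on $F$.

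\emph{Step 1: smoothing.} Convolve $\alpha$ and $\beta$ with one smooth density supported in $[-\delta,\delta]$, where $\delta<1$. The results are supported in $J\times F$ for a fixed compact interval $J$. Mix both, with weight $\delta$, with a fixed law whose density is smooth, compactly supported and positive on $J\times F$. By (i), it is enough to treat the measures so obtained. They have smooth compactly supported densities $\alpha_i,\beta_i$, $i\in F$, with a common sum $\rho=\sum_i\alpha_i=\sum_i\beta_i$. The functions
\[
H_i(w)=\int_{-\infty}^w(\alpha_i(z)-\beta_i(z))\,dz
\]
are smooth, vanish outside $J$ and add up to zero. Hence there is an $\eta>0$, depending only on $\alpha$ and $\beta$, such that $2\eta|H_i|\le\min\{\alpha_i,\beta_i\}$ for all $i$.

\emph{Step 2: the chain.} By our assumption and (A), there are pairs $X\preceq Y$ with $E[X]=0$, $E|D|=1$ and $\mu=E[Y]$ arbitrarily close to zero. Fix one with $|\mu|\le1/2$, and put $h=\sgn D-E[\sgn D]$. Then
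\[
|h|\le2,\qquad E[h]=0,\qquad c:=E[hD]=1-\mu E[\sgn D]\ge1/2.
\]
Let $(X_k,Y_k,h_k)$, $k=1,\dots,n$, be independent copies of $(X,Y,h)$, and let $W$ be independent of them with density $\rho$. Put $\varepsilon=1/(n\eta c)$ and
\[
T_k=\varepsilon(Y_1+\dots+Y_k+X_{k+1}+\dots+X_n),\quad k=0,\dots,n.
\]
These variables are bounded uniformly in $k$ and $n$. By (A) and (C), we have $W+T_{k-1}\preceq W+T_k$. For $k=1,\dots,n$, let $I_k$ be a label which, given all the previous variables, equals $i$ with probability
\[
\frac{(1-k/n)\,\alpha_i(W)+(k/n)\,\beta_i(W)+\eta\,h_kH_i(W)}{\rho(W)}.
\]
By Step 1, these numbers are nonnegative and add up to one.

\emph{Step 3: consecutive labels nearly match.} Let $1\le k<n$. The density of $(W+T_k,I_k)$ minus the density of $(W+T_k,I_{k+1})$, at the point $(z,i)$, is
\begin{equation}\label{diff}
E\Big[\frac1nH_i'(z-T_k)+\eta(h_k-h_{k+1})H_i(z-T_k)\Big].
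\end{equation}
Write $T_k=R+\varepsilon\xi$, where $\xi=Y_k+X_{k+1}$. Then $R$ is independent of $(\xi,h_k,h_{k+1})$, and
\[
E[h_k-h_{k+1}]=0,\qquad E[(h_k-h_{k+1})\xi]=E[hY]-E[hX]=c.
\]
By Taylor's formula at $z-R$, the expression \eqref{diff} equals
\[
\Big(\frac1n-\eta\varepsilon c\Big)E[H_i'(z-R)]
\]
plus a remainder whose norm in $L^1(dz)$ is at most
\[
\|H_i''\|_1\big(\varepsilon\|\xi\|_\infty/n+2\eta\varepsilon^2\|\xi\|_\infty^2\big).
\]
The main term vanishes by the choice of $\varepsilon$. Thus the two laws are at total variation distance $O(n^{-2})$, uniformly in $k$. They have the same marginal on $\R$. Taking a maximal coupling of the labels given the real coordinate, we can couple the two laws so that the real coordinates are equal and the labels differ with probability $O(n^{-2})$.

\emph{Step 4: conclusion.} Gluing the successive triples along these couplings, we obtain variables $Z_0,\dots,Z_n$ and labels $I_1',\dots,I_n'$ such that
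\[
\law(Z_{k-1},Z_k,I_k')=\law(W+T_{k-1},W+T_k,I_k)
\]
for all $k$, and $P(I_1'\ne I_n')=O(1/n)$. By transitivity $Z_0\preceq Z_n$, and therefore
\[
\law(Z_0,I_1')\sqsubseteq\law(Z_n,I_1').
\]
Let $n\to\infty$. By the law of large numbers, $T_0\to0$ and $T_n\to\mu/(\eta c)$ in probability. Since $E[h]=0$, we also have $\law(W,I_1)\to\alpha$ and $\law(W,I_n)=\beta$. Hence $\alpha\sqsubseteq\beta'$, where $\beta'$ is the translate of $\beta$ by $\mu/(\eta c)$. The size of this translation is at most $2|\mu|/\eta$, and $\eta$ does not depend on the pair $(X,Y)$. Letting $\mu\to0$, we conclude that $\alpha\sqsubseteq\beta$.
\end{proof}

The following counterexample shows that (C) cannot be omitted.

\begin{Cex}
Let $\operatorname{sd}$ denote the standard deviation, and write $X\preceq Y$ if $E[X]=E[Y]$ and $\operatorname{sd}(Y-X)\le2(\operatorname{sd}(Y)-\operatorname{sd}(X))$. This is a joint order for bounded variables satisfying (Lb) and (A). If $Y$ is uniform on $\{-1,1\}$, then $0\preceq Y$. The order is not marginal, because $Y\preceq Y$ and $Y\npreceq-Y$.
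\end{Cex}

\section{An application in finance}

Consider a portfolio with return $X+Z$ in which the position $X$ may be replaced by $Y$. Belzunce and Mart\'inez-Riquelme (2026) use the fact that $\lwj$ satisfies (P), so that the comparison of $X$ and $Y$ passes to the portfolios whatever $Z$ is. By Example \ref{ex1}, however, two such replacements need not add up to an improvement. If we also require transitivity, Theorem \ref{sand}(ii) determines the possible rules. For bounded returns, the monotone joint orders satisfying (M), (Lb), (A) and (P) are the relation that always holds and the rules
\[
E[(X-Y)^+]\le\gamma\,E[(Y-X)^+],\qquad\gamma\in[0,1].
\]
This is related to the characterizations of expectiles among coherent risk measures by Weber (2006) and Delbaen et al. (2016). Those results assume convexity under mixtures of both the acceptance and rejection sets, or of the level sets. Here only the set of accepted laws is assumed to be convex.

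An investor may want more, namely that the new portfolio dominate the old one in the usual stochastic order. The condition $X\lst Y$ guarantees this when $Z$ is independent of $(X,Y)$, but not in general. We show that the crossing order measures how much dependence can be allowed.

Given $0<\gamma\le1$, we say that $Z$ is \emph{$\gamma$-independent} of $(X,Y)$ if, for almost every $z$, the conditional law of $(X,Y)$ given $Z=z$ has a density with respect to $\law(X,Y)$ that takes values in an interval of the form $[\gamma c_z,c_z]$. This is a density ratio condition of the type considered by DeRobertis and Hartigan (1981). For $\gamma=1$ it is independence.

\begin{The}
Let $0<\gamma\le1$. Then $X\lcr\gamma Y$ if, and only if, $X+Z\lst Y+Z$ for every $Z$, possibly defined on an extension of the probability space, that is $\gamma$-independent of $(X,Y)$.
\end{The}

\begin{proof}
Let $X\lcr\gamma Y$, and let $p_z$ and $q_z$ be the crossing probabilities given $Z=z$. Then
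\[
q_z(t)\le c_zq(t)\le\gamma c_zp(t)\le p_z(t),\quad\text{for all }t.
\]
Hence $P(X+z>t\mid Z=z)\le P(Y+z>t\mid Z=z)$, and we integrate in $z$.

Conversely, let $k=1$ if $X>Y$ and $k=\gamma$ otherwise. Given $(X,Y)$, let $Z=0$ with probability $k/2$ and $Z=-n$ otherwise. The two conditional densities are proportional to $k$ and $2-k$. Since $\gamma(2-\gamma)\le1$, the variable $Z$ is $\gamma$-independent of $(X,Y)$. As $n\to\infty$,
\[
0\le P(Y+Z>t)-P(X+Z>t)\longrightarrow\tfrac12\big(\gamma p(t)-q(t)\big).\qedhere
\]
\end{proof}

To finish, let us compute the best parameter in a normal model.

\begin{Ex}
Let $(X,Y)$ be bivariate normal with means $\mu_1<\mu_2$, common variance $\sigma^2$ and correlation $r\in(-1,1)$, and let $t_0=(\mu_1+\mu_2)/2$. Then
\[
X\lcr\gamma Y\quad\text{if, and only if,}\quad\gamma\ge q(t_0)/p(t_0).
\]
Indeed, $V=(X+Y)/2$ is independent of $D$. If $f$ is the density of $D$ and $\psi_t(x)=P(|V-t|<x/2)$, then
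\[
p(t)=\int_0^\infty\psi_t(x)f(x)\,dx\quad\text{and}\quad q(t)=\int_0^\infty\psi_t(x)f(-x)\,dx.
\]
Thus $q(t)/p(t)$ is the mean of the decreasing function $f(-x)/f(x)$ under the density proportional to $\psi_tf$ on $(0,\infty)$. The ratio of the densities of $|V-t|$ and $|V-t_0|$ is a multiple of a hyperbolic cosine, so it is increasing. Hence $\psi_t/\psi_{t_0}$ is increasing, and the mean is largest at $t=t_0$.

For $\mu_2-\mu_1=\sigma$ and $r=0$, the best parameter is $(\Phi(-1/2)/\Phi(1/2))^2\approx0.199$, where $\Phi$ is the standard normal distribution function. It tends to $0$ as $r\to1$. In contrast, $\lst$ and $\lwj$ hold for every $r$ and do not distinguish among these situations.
\end{Ex}

\section{Conclusions and future research}

Under the preservation properties considered here, transitivity restricts the use of the dependence structure but does not forbid it. In the settings of Theorem \ref{main}, the dependence enters only through a minimum over utilities inside the expectation. Among the orders of Theorem \ref{sand}, preservation under increasing transformations selects the crossing orders, and portfolio replacement selects the gain-loss orders. Several questions remain open.

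\textbf{1. Unbounded variables:} Theorems \ref{sand} and \ref{dich} concern bounded variables, and for an order on a larger domain they describe only its restriction to them. Versions for integrable variables, with (Lb) replaced by a Wasserstein type continuity, would be of interest.

\textbf{2. Multivariate extensions:} Theorem \ref{main}(b) holds in every dimension, but the classification in Theorem \ref{class} uses the total order of $\R$ through \eqref{grid}. We do not know all the joint orders on $\R^d$ that are preserved under mixtures, limits and increasing maps.

\textbf{3. Inference:} We have
\[
q(t)-\gamma p(t)=P(X>t)-\gamma P(Y>t)-(1-\gamma)P(\min\{X,Y\}>t).
\]
Hence $X\lcr\gamma Y$ is the usual stochastic order between $X$ and a mixture of $Y$ and $\min\{X,Y\}$. This suggests tests of Kolmogorov--Smirnov type for paired samples and confidence bounds for the best $\gamma$, which we have not developed here.

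\end{document}
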